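\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}[1]{\mathrm{av}[#1]}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Non-Convergence at Arbitrarily Large Penalties and an Iteration Lower Bound for a Douglas-Rachford Information Bottleneck Solver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove lower bounds for the Douglas-Rachford splitting solver of the information bottleneck (IB) that Huang, El Gamal and El Gamal call Solver II. Its linear convergence guarantee assumes that all probabilities stay above some $\varepsilon$ during the run, and asks for a penalty $c$ of order $1/\varepsilon$. We show that the assumption cannot be dropped, even for strictly positive sources and exact updates. Take a doubly symmetric binary source, three representation letters, any trade-off parameter in $(0,1)$, and any relaxation parameter in $(0,1]$, which includes ADMM. If the crossover probability is small enough, there is one open set of initial encoders from which the solver fails to converge for every sufficiently large $c$. The same holds for every positive full-rank source at a nontrivial, nondegenerate local optimum with one spare letter, after a splitting of the target letters that leaves the objective unchanged. Finally, for relaxations bounded away from $2$, we construct instances with two representation letters and a trivial optimum on which every fixed penalty fails from an open set of encoders. There, the best penalty needs $\Theta(1/\tau)$ iterations to reach accuracy $\tau$, while the Blahut-Arimoto iteration needs $O(\log(1/\tau))$.
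\end{abstract}

\section{Introduction}
Splitting methods suit information-theoretic objectives because they handle one entropy term at a time. Their non-convex theory asks for a penalty coefficient that dominates the curvature of one term. Entropy has unbounded curvature, so existing analyses assume that the iterates keep away from the boundary of the simplex. One might expect a positive source, a positive starting point and a large penalty to enforce this. We show that they do not.

\subsection{Information Bottleneck}
For a source $(X,Y)$ on finite alphabets, the information bottleneck (IB) problem \cite{tishby} is to minimize
\begin{equation}\label{eq:ib}
\cL:=\gamma I(X;Z)-I(Y;Z),\qquad 0<\gamma<1,
\end{equation}
over encoders $p(z|x)$, where $Y\to X\to Z$ is a Markov chain. The alphabet sizes are $N_x,N_y,N_z$. Let $\pi$ be the law of $X$ and $W$ the channel from $X$ to $Y$. For $N_z\ge2$, the minimum is negative exactly when $\gamma$ is below the strong data-processing constant \cite{agkn,wu}
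\begin{equation}\label{eq:sdpi}
s^*:=\sup_{\mu\ne\pi}\frac{D(\mu W\|\pi W)}{D(\mu\|\pi)}.
\end{equation}

\subsection{IB Solvers}
The classical solver is the Blahut-Arimoto (BA) type iteration of \cite{tishby}. It slows down near phase transitions \cite{agmon}. The alternating direction method of multipliers (ADMM) was applied to IB in \cite{bayat,huang21}, and Huang, El Gamal and El Gamal \cite{huang22} extended this approach to Douglas-Rachford splitting. Their Solver II treats $p(z)$ and $p(z|y)$ as separate variables. In \cite[Theorem 5]{huang22} it is stated to converge linearly if all probabilities are at least $\varepsilon$ and the penalty $c$ exceeds a threshold of order $N_zN_y/\varepsilon$. Uniform positivity of the iterates is still assumed in recent work on a related solver \cite[Assumption 2]{zhong}. Since the iterates depend on $c$, such statements leave open whether a suitable penalty exists for a given starting point.

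General theory does not settle this. If one term has a globally Lipschitz gradient, a large penalty suffices \cite{lipong}, and the tightness examples of Themelis and Patrinos \cite{themelis} use penalties that do not exceed their threshold. The closest negative results that we know are due to Lin, Yang, Chen and Ma \cite{lin}. On specially constructed nonsmooth problems, they obtain two-cycles for all large penalties from penalty-dependent starting points, and a failure of asymptotic feasibility from a fixed feasible start. In our setting the two terms are prescribed entropies, and only the source and $\gamma$ are free.

\subsection{Contributions}
\begin{table}[h]
\caption{Results for Solver II. Each holds on an open set of initial encoders that does not depend on $c$.}
\label{tab}
\centering
\begin{tabular}{llllll}
\hline
Result & Source & $N_z$ & Relaxation & Penalty & Conclusion\\ \hline
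Theorem \ref{thm:dsbs} & binary symmetric, small crossover & $3$ & $\alpha\le1$ & all large $c$ & residual $\Theta(1/c)$, no limit\\
Theorem \ref{thm:regular} & refined, with a regular $r$-letter encoder & $r+1$ & $\alpha\le1$ & all large $c$ & residual $\Theta(1/c)$, no limit\\
Theorem \ref{thm:rate} & refined, with an extremal law, $\gamma$ just above $s^*$ & $2$ & $\alpha\le\bar\alpha<2$ & all $c>0$ & $\Theta(1/\tau)$ steps at the best $c$\\ \hline
\end{tabular}
\end{table}

Table \ref{tab} lists the results, in terms defined in Section \ref{sec:form}. The first two show that raising the penalty does not ensure convergence. The solver drives the probability of one letter of $Z$ down to order $1/c$, where the curvature is again comparable to $c$, and then oscillates forever. This needs no degeneracy or phase transition, and it occurs on a $2\times2$ source.

The third result quantifies the cost. The experiments in \cite{huang22} found that BA needs fewer iterations, and attributed this largely to the implementation. We give instances with an exponential gap that persists under exact updates and optimal tuning. Our results do not contradict the conditional statement of \cite[Theorem 5]{huang22}. They limit what can hold without its positivity assumption.

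The mechanism resembles the edge of stability of gradient descent and its self-stabilization \cite{cohen,damian}, and the scalar recursion behind it resembles a sigma-delta modulator \cite{gray}. We use no results from those works.

\section{Problem Formulation}\label{sec:form}
Logarithms are natural. Products, quotients and functions of vectors are entrywise. A source is \emph{positive} if every $p(x,y)>0$, and has \emph{full rank} if this matrix has rank $N_x\ge2$. We write an encoder as $p=(p_z)_z$, where $p_z=(p(z|x))_x$ and $\sum_zp_z=\one$.

There is one \emph{row} $j$ for the marginal of $Z$, denoted $\circ$, and one for each letter $y$. The rows have vectors and weights
\[
a_\circ=\pi,\quad w_\circ=1-\gamma,\qquad a_y=(p(x|y))_x,\quad w_y=-p(y).
\]
Put $A_jp=(\ip{a_j}{p_z})_z$ and $Ap=(A_jp)_j$, so that $Ap$ lists $p(z)$ and all $p(z|y)$. With $\mu_u=\pi u/\ip{\pi}{u}$, we have $\cL(p)=\sum_z\Psi(p_z)$, where
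\begin{equation}\label{eq:psi}
\Psi(u)=\gamma\ip{\pi}{u\ln u}+\sum_jw_j\ip{a_j}{u}\ln\ip{a_j}{u}
=\ip{\pi}{u}\big[\gamma D(\mu_u\|\pi)-D(\mu_uW\|\pi W)\big].
\end{equation}
The function $\Psi$ is homogeneous of degree one, and
\begin{equation}\label{eq:grad}
\nabla\Psi(u)=\gamma\pi\ln u+\sum_jw_ja_j\ln\ip{a_j}{u}.
\end{equation}
The BA iteration replaces each $p_z$ by $p_z\exp(-\nabla\Psi(p_z)/(\gamma\pi))$ and then normalizes over $z$.

\subsection{The Solver}
Let $F(p)=-\gamma H(Z|X)$ and $G(q)=\sum_jw_j\ip{q_j}{\ln q_j}$, where each $q_j$ is a probability vector on the alphabet of $Z$. The augmented Lagrangian is
\[
\cL_c(p,q,\nu)=F(p)+G(q)+\ip{\nu}{Ap-q}+\tfrac c2\|Ap-q\|^2.
\]
For a relaxation parameter $\alpha\in(0,2)$, Solver II is
\begin{equation}\label{eq:solver}
\begin{aligned}
p^{k+1}&=\arg\min_p\cL_c(p,q^k,\nu^k),&
\nu^{k+1/2}&=\nu^k-(1-\alpha)c(Ap^{k+1}-q^k),\\
q^{k+1}&\in\arg\min_q\cL_c(p^{k+1},q,\nu^{k+1/2}),\qquad&
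\nu^{k+1}&=\nu^{k+1/2}+c(Ap^{k+1}-q^{k+1}).
\end{aligned}
\end{equation}
The case $\alpha=1$ is ADMM. Minimizations are exact, and ties may be broken arbitrarily. A run starts at a positive encoder $p^0$ with $q^0=Ap^0$. Unless stated otherwise, $\nu^0=\nabla G(q^0)$, which is the relation used at every step of the analysis in \cite{huang22}. The stopping test in that paper is based on the \emph{residual} $\|Ap^k-q^k\|$.

\begin{definition}
Solver II \emph{oscillates} on a set $\cU$ of encoders if there are $c_0,K>0$ with the following property. For every $c\ge c_0$, every $p^0\in\cU$, and both $\nu^0=\nabla G(q^0)$ and $\nu^0=0$, the sequence $p^k$ has no limit, and
\[
\frac1{Kc}\le\|Ap^k-q^k\|\le\frac Kc\qquad\text{for all sufficiently large }k.
\]
\end{definition}

\subsection{Regular Encoders and Refinements}
Let $\rho(\mu)$ be the maximal correlation of $X\sim\mu$ and the output $Y$ of $W$. Differentiating \eqref{eq:grad} gives, for $X\sim\mu_u$,
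\[
\ip{\nabla^2\Psi(u)(uf)}{uf}=\ip{\pi}{u}\big(\gamma\operatorname{Var}f(X)-\operatorname{Var}E[f(X)|Y]\big).
\]
So if $\rho^2(\mu_u)<\gamma$, the Hessian is positive semidefinite and its kernel is spanned by $u$.

\begin{definition}
An encoder $p^*$ with $r\ge2$ letters is \emph{regular} if the vectors $p_z^*$ are positive and linearly independent, $\nabla\Psi(p^*_z)$ does not depend on $z$, and $\rho^2(\mu_{p^*_z})<\gamma$ for all $z$. An \emph{extremal law} is a positive $\mu_*\ne\pi$ that attains \eqref{eq:sdpi} and has $\rho^2(\mu_*)<s^*$.
\end{definition}

A regular encoder is a local minimizer with positive definite Hessian among $r$-letter encoders.

\begin{definition}
Fix a letter $y_0$, a number $0<\delta<p(y_0)$ and an integer $M\ge1$. The $(\delta,M)$-\emph{refinement} of the source splits off from $y_0$ a letter $*$ of probability $\delta$. It then splits the rest of $y_0$, and every other letter, into $M$ equiprobable letters. The splitting is independent of $X$ given $Y$.
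\end{definition}

Each new letter inherits the vector $a_y$ of its parent. Hence a refinement changes neither $\cL$ nor the BA iteration.

\section{Main Results}
\begin{theorem}\label{thm:dsbs}
Let $0<\gamma<1$, $0<\alpha\le1$ and $N_z=3$. Let $X$ be a uniform bit, and let $W$ be the binary symmetric channel with crossover probability $\delta$. For every sufficiently small $\delta>0$, Solver II oscillates on a nonempty open set of positive encoders.
\end{theorem}

\begin{theorem}\label{thm:regular}
Suppose that a positive full-rank source has a regular $r$-letter encoder at the trade-off $\gamma$. Let $0<\alpha\le1$ and $N_z=r+1$. Then, for some refinement of the source, Solver II oscillates on a nonempty open set of positive encoders.
\end{theorem}

\begin{IEEEproof}[Proof sketch]
Both theorems are proved in Appendix \ref{app:osc}. The starting point has a spare letter, $z=0$, that nearly duplicates letter $1$. The other letters are displaced so that their return to equilibrium drains the spare letter. As its probability falls, one row $*$ becomes unstable long before the others.

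In suitable units of order $1/c$, let $b$ and $v$ be the probabilities that the encoder and $q_*$ assign to the spare letter in this row. Up to small errors, the $q$-update only returns $v=0$ or $v\ge2$, while the multiplier forces $v$ to have time average $b$. The fluctuations of $v$ add a term $\phi$ to the gradient that drives $b$. Its time average is approximately
\begin{equation}\label{eq:key}
\mathrm{av}\Big[\frac vb\big(\chi(v)-\chi(b)\big)\Big],\qquad \chi(v):=\Big(1-\frac\alpha2\Big)v-\ln v.
\end{equation}
This is negative for small $b$, so the letter cannot vanish. It is positive on an interval of values below $2$, so the letter cannot grow back to the stable range.
\end{IEEEproof}

The random initialization of \cite{huang22} has a positive density. It therefore fails with a probability that stays bounded away from zero as $c\to\infty$.

A large penalty still gives a small residual, but it also shortens the steps. To measure this trade-off, let $k_\tau(c,\alpha)$ be the first $k\ge1$ with $\cL(p^k)-\min\cL\le\tau$ and $\|Ap^k-q^k\|\le\tau$, or $\infty$ if there is none.

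\begin{theorem}\label{thm:rate}
Suppose that a positive full-rank source has an extremal law. Let $N_z=2$ and $1\le\bar\alpha<2$. Take any $\gamma>s^*$ sufficiently close to $s^*$, so that $\min\cL=0$. Then there are a refinement, a nonempty open set $\cU$ of positive encoders and a constant $K$ such that the following hold for every $p^0\in\cU$.
\begin{enumerate}
\item For all $c>0$ and $0<\alpha\le\bar\alpha$, we have $\liminf_k\|Ap^k-q^k\|\ge1/(K(1+c))$.
\item For all $0<\tau\le1/K$,
\[
\frac1{K\tau}\le\min_{c>0,\ 0<\alpha\le\bar\alpha}k_\tau(c,\alpha)\le\frac K\tau.
\]
\item After $k$ steps from $p^0$, the BA iteration has $\cL\le K\exp(-k/K)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof sketch]
The proof is in Appendix \ref{app:rate}. One letter starts with a posterior near $\mu_*$. It costs an amount proportional to its probability, and BA removes it geometrically. Solver II lowers its probability by $O(1/c)$ per step and cannot push it below order $1/c$. Accuracy $\tau$ thus forces $c=\Omega(1/\tau)$, and then $\Omega(1/\tau)$ steps are needed.
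\end{IEEEproof}

\section{Applications}
The hypotheses of Theorems \ref{thm:regular} and \ref{thm:rate} hold for broad classes of sources.

\begin{proposition}\label{prop}
Consider a positive full-rank source.
\begin{enumerate}
\item If $N_x=2$, then for every $\gamma<s^*$ some globally optimal encoder is regular, with $r=2$.
\item If $N_x=2$ and $W$ is fixed, an extremal law exists for all priors $\pi$ but at most one.
\item For any $N_x$ and all sufficiently small $\gamma$, some globally optimal encoder is regular, with $r=N_x$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:prop}.
\end{IEEEproof}

\subsection{Binary Sources}
Every IB problem with a positive source, binary $X$ and a nontrivial optimum has a refinement on which ADMM oscillates with $N_z=3$. So within this class, no condition on the objective alone can guarantee convergence from all positive encoders. Theorem \ref{thm:rate} applies to almost every source with binary $X$.

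\subsection{Larger Alphabets}
For small $\gamma$, Theorem \ref{thm:regular} applies to every positive full-rank source with $N_z=N_x+1$, the cardinality bound adopted in \cite{huang22}. This covers the synthetic ternary source of that paper, whose channel matrix is positive and has determinant $0.377$. The conclusion concerns a refinement of that source.

\section{Conclusions}
Without an assumption on the whole run, Solver II has no safe penalty threshold, even one that depends on the source and the starting point. Tuning a fixed penalty to the accuracy $\tau$ cannot give a general bound better than order $1/\tau$.

The open sets that we construct are small, and we do not estimate how often typical runs fail. We leave open over-relaxation and several spare letters in Theorems \ref{thm:dsbs} and \ref{thm:regular}. Varying penalties, inexact updates, and the other solvers of \cite{huang22} are not covered.

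\appendices
\section{Non-Convergence Analysis}
The letters of $Z$ are $0,1,\dots,r$, and $\omega:=(r+1)/r$. Let $\Pi$ be the orthogonal projection onto vectors whose entries sum to zero. Put $S=\sum_ja_ja_j^T$ and $\ln^+=\max(\ln,0)$. For vectors with equal sums, $D(v\|\beta)=\ip{v}{\ln(v/\beta)}$. The constant $C$ may change from line to line.

\subsection{An Exact Reformulation}
Define $\bar p^0=p^0$ and $\bar p^{k+1}=\bar p^k+\alpha(p^{k+1}-\bar p^k)$. While $\bar p^k$ is positive, set
\[
\beta_j^k=\frac{cA_j\bar p^k}{|w_j|},\qquad
\Delta_j^k=\frac{cq_j^k}{|w_j|}-\beta_j^k,\qquad
E_j^k=\Delta_j^k+\frac{\Pi(\nu_j^k-w_j\ln A_j\bar p^k)}{|w_j|}.
\]
We call $\beta_j^k$ the \emph{input} of row $j$. The choice $\nu^0=\nabla G(q^0)$ gives $E_j^0=\Delta_j^0=0$.

\begin{lemma}\label{lem:form}
Each row, with $\varsigma=\operatorname{sign}w_j$ and the index $j$ omitted, satisfies
\begin{align}
E^{k+1}&=E^k-\alpha\Delta^k-\varsigma\,\Pi\ln(\beta^{k+1}/\beta^k),\label{eq:E}\\
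\Delta^k&\in\arg\min\big\{\tfrac12\|\Delta-E^k\|^2+\varsigma D(\beta^k+\Delta\|\beta^k):\ \Delta=\Pi\Delta,\ \Delta\ge-\beta^k\big\}\quad(k\ge1).\label{eq:Delta}
\end{align}
Put $g_z^k=\nabla\Psi(\bar p_z^k)+\sum_j|w_j|(E_j^k-2\Delta_j^k)(z)\,a_j$. Then
\begin{equation}\label{eq:p}
cS(p_z^{k+1}-\bar p_z^k)+\gamma\pi\ln(p_z^{k+1}/\bar p_z^k)+g_z^k\quad\text{does not depend on }z.
\end{equation}
Moreover, for every vector $g$,
\begin{equation}\label{eq:step}
c\,\lambda_{\min}(S)\,\|p^{k+1}-\bar p^k\|\le\|(g_z^k-g)_z\|.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:form}.
\end{IEEEproof}

\subsection{Rows with Slowly Varying Inputs}
The next two lemmas concern one row over a finite or infinite range of steps starting at $0$. We assume that on this range
\begin{equation}\label{eq:slow}
\beta^k\ge\varrho\ \text{ entrywise},\qquad\|\ln(\beta^{k+1}/\beta^k)\|\le\alpha\eta.
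\end{equation}
We also assume that either $E^0=\Delta^0=0$, or $\|E^0\|\le\eta$ and \eqref{eq:Delta} holds at $k=0$.

\begin{lemma}\label{lem:row}
Let $0<\alpha\le\bar\alpha$, where $1\le\bar\alpha<2$. The following hold with $C$ depending only on $r$ and $\bar\alpha$.
\begin{enumerate}
\item[(a)] If $w>0$, $\varrho\le1$ and $\eta\le\varrho^2/C$, then $\|E^k\|+\|\Delta^k\|\le C\eta/\varrho$.
\item[(b)] If $w<0$, $\varrho\ge C$ and $\eta\le1$, then $\|E^k\|+\|\Delta^k\|\le C\eta$.
\item[(c)] Let $w<0$, $c\ge|w|$ and $\eta\le\min(\varrho,1)$, and let $\alpha\le1$ or $r=1$. For $k\ge1$, every nonzero entry of $\beta^k+\Delta^k$ is at least $1/2$. For all $k$,
\[
\|\Delta^k\|+\|E^k+\Pi\ln^+(1/\beta^k)\|\le C\big(1+\|\ln^+(1/\beta^0)\|\big).
\]
\end{enumerate}
In (a) and (b), if $\ln(\beta^{k+1}/\beta^k)\to0$, then $E^k,\Delta^k\to0$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:row}.
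\end{IEEEproof}

For the entry of letter $0$ we use the scalars
\[
b^k=\omega\beta^k(0),\quad v^k=b^k+\omega\Delta^k(0),\quad e^k=\omega E^k(0),\quad\phi^k=e^k-2(v^k-b^k).
\]
Thus $\phi^k$ is the entry $0$ of $E^k-2\Delta^k$ minus the mean of its other entries.

\begin{lemma}\label{lem:mean}
Fix $\alpha\in(0,1]$. In the setting of Lemma \ref{lem:row}(c), let $\beta^0\ge2$ and $\|E^0\|\le\eta'\le\eta$, with $\eta$ sufficiently small. Suppose that $\beta^k(z)\ge1/\eta'$ and $|\ln(\beta^{k+1}(z)/\beta^k(z))|\le\alpha\eta'$ for all $z\ge1$.
\begin{enumerate}
\item[(a)] We have $|\phi^k+\ln^+(1/b^k)|\le C$, and the entries $z\ge1$ of $E^k-2\Delta^k$ differ from each other by at most $C\eta'$. Here $C$ depends only on $r$.
\item[(b)] There are $1<b_-<b_+<2$ and $\phi_0>0$, depending only on $\alpha$, such that for every $\sigma>0$ there are $T$ and $\eta_0>0$ with the following property. If $\eta\le\eta_0$, then $v^k=0$ or $v^k\ge2-\sigma$, and
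\[
\frac1T\sum_{i=k}^{k+T-1}\phi^i\ge
\begin{cases}-\sigma&\text{if }b^k\ge b_-,\\ \phi_0-\sigma&\text{if }b_-\le b^k\le b_+.\end{cases}
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:mean}.
\end{IEEEproof}

\subsection{An Invariant Cone}
For a positive definite $Q$ and a vector $u_*$, write $\|u\|_Q^2=\ip{Qu}{u}$ and
\begin{equation}\label{eq:md}
m(u)=\ip{Qu_*}{u}/\|u_*\|_Q^2,\qquad d(u)=u/m(u)-u_*.
\end{equation}

\begin{lemma}\label{lem:cone}
Let $\Phi$ be smooth and homogeneous of degree one near the ray through $u_*$. Suppose that $\nabla\Phi(u_*)=0$, and that $\nabla^2\Phi(u_*)$ is positive semidefinite with kernel spanned by $u_*$. Let $Q$ lie in a compact set of positive definite matrices, and let
\[
u^+=u-hQ^{-1}(\nabla\Phi(u)+\zeta),\qquad\|\zeta\|\le\zeta_0,\quad h>0,\quad m(u)>0.
\]
There is $C_1\ge1$ such that, for sufficiently small $\zeta_0$ and $h/m(u)$, the bound $\|d(u)\|_Q\le C_1\zeta_0$ implies
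\[
\|d(u^+)\|_Q\le C_1\zeta_0,\qquad m(u^+)=m(u)-h\big(\ip{\zeta}{u_*}+O(\zeta_0^2)\big)/\|u_*\|_Q^2.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:cone}.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:form}}\label{app:form}
By \eqref{eq:solver},
\begin{equation}\label{eq:s}
\nu^{k+1}+cq^{k+1}=\nu^{k+1/2}+cAp^{k+1}=\nu^k+cq^k+\alpha c(Ap^{k+1}-q^k).
\end{equation}
Hence $\nu^k+c(q^k-A\bar p^k)$ changes by $-\alpha c(q^k-A\bar p^k)$ in one step, which gives \eqref{eq:E}. The first equality in \eqref{eq:s} also shows that, for $k\ge1$,
\begin{equation}\label{eq:q}
q_j^k\ \text{ minimizes }\ w_j\ip{q}{\ln q}+\tfrac c2\|q\|^2-\ip{\nu_j^k+cq_j^k}{q}.
\end{equation}
Substitute $q=|w_j|(\beta_j^k+\Delta)/c$. Up to an additive constant, this objective becomes $w_j^2/c$ times that of \eqref{eq:Delta}.

The encoder $p^{k+1}$ is positive, because $t\ln t$ has slope $-\infty$ at $0$. Its first-order condition is \eqref{eq:p}, by \eqref{eq:grad} and the definition of $E_j^k$. Subtract $g$ in \eqref{eq:p}, take the inner product with $p_z^{k+1}-\bar p_z^k$, and sum over $z$. The result is zero, and the logarithmic terms contribute a nonnegative amount. This gives \eqref{eq:step}.

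\section{Proof of Lemma \ref{lem:row}}\label{app:row}
(a) The minimizer in \eqref{eq:Delta} is interior. So $E=(I+\Pi\Lambda\Pi)\Delta$, where $\Lambda$ is the nonnegative diagonal matrix of divided differences of $\ln$ between $\beta$ and $\beta+\Delta$. In particular $\|\Delta\|\le\|E\|$. If $\|E\|\le\varrho/2$, then $\Lambda\preceq(2/\varrho)I$, and $(I+\Pi\Lambda\Pi)^{-1}$ is symmetric with spectrum in $[\varrho/3,1]$. Therefore
\[
\|E^{k+1}\|\le(1-\alpha\varrho/C)\|E^k\|+\|\ln(\beta^{k+1}/\beta^k)\|.
\]
By induction, $\|E^k\|\le C\eta/\varrho\le\varrho/2$.

(b) We have $D(\beta+\Delta\|\beta)\le\|\Delta\|^2/\varrho$, so comparison with $\Delta=0$ gives $\|\Delta\|\le3\|E\|$. While $\|E\|\le\varrho/6$, the minimizer is thus interior, and
\[
\Delta=E+\Pi\ln(1+\Delta/\beta)=E+O(\|E\|/\varrho).
\]
Since $|1-\alpha|\le1-\alpha(2-\bar\alpha)/2$, for large $\varrho$ we get
\[
\|E^{k+1}\|\le\big(1-\alpha(2-\bar\alpha)/4\big)\|E^k\|+\|\ln(\beta^{k+1}/\beta^k)\|.
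\]
The bound follows by induction. These two contraction inequalities also prove the last sentence of the lemma.

(c) Let $V=\beta+\Delta$. If two entries $V(z),V(z')$ are positive, the second-order condition for moving mass between them is $1/V(z)+1/V(z')\le2$. If only one entry is positive, it equals $c/|w|\ge1$. So all nonzero entries are at least $1/2$.

Put $\tilde\beta=\max(\beta,1)$ and $\tilde E=E+\Pi\ln^+(1/\beta)$. Then
\[
\tilde E^{k+1}=\tilde E^k-\alpha\Delta^k+\Pi\ln(\tilde\beta^{k+1}/\tilde\beta^k),
\]
and the last term has norm at most $\alpha\eta$. Also, $\Delta$ minimizes $\frac12\|\Delta-\tilde E\|^2-R(\beta+\Delta)$, where $R(V)=\ip{V}{\ln(V/\tilde\beta)}$. At $V(z)=t$,
\begin{equation}\label{eq:R}
|\partial_zR|\le1+\ln(1+|t-\beta(z)|)+\ln^+(1/t).
\end{equation}
Integration gives $|R(\beta+\Delta)-R(\beta)|\le C(1+\|\Delta\|)\ln(2+\|\Delta\|)$. Comparison with $\Delta=0$ then yields $\|\Delta\|\le C(1+\|\tilde E\|)$.

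If $V(z)>0$, we may move mass $1/4$ from $z$ to any $z'$. Optimality and \eqref{eq:R} give
\[
(\Delta-\tilde E)(z)\le(\Delta-\tilde E)(z')+C\ln(2+\|\tilde E\|).
\]
Averaging over $z'$ shows that $\Delta(z)\le\tilde E(z)+C\ln(2+\|\tilde E\|)$.

Choose $B\ge\|\tilde E^0\|+2$ with $(2-\bar\alpha)B\ge2\ell$, where $\ell=1+C\ln(2+N_z^2B)$. This is possible with $B=O(1+\|\tilde E^0\|)$. We show by induction that all entries of $\tilde E^k$ are at least $-B$. They sum to zero, so they are then at most $rB$, and the lemma follows.

If $E^0=\Delta^0=0$, the first step is covered by the choice of $B$. At any other step, an entry with $V(z)=0$ does not decrease, since $-\Delta(z)=\beta(z)\ge\eta$. An entry with $V(z)>0$ satisfies $\tilde E^{k+1}(z)\ge(1-\alpha)\tilde E^k(z)-\alpha\ell$. For $\alpha\le1$ this is at least $-B$. For $\alpha>1$ we have $r=1$, and it is at least $-(\bar\alpha-1)B-2\ell\ge-B$.

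\section{Proof of Lemma \ref{lem:mean}}\label{app:mean}
(a) The bound on $\phi^k$ follows from Lemma \ref{lem:row}(c), which also bounds $\Delta^k$. The first-order condition in \eqref{eq:Delta} says that
\begin{equation}\label{eq:kkt}
\Delta(z)-E(z)-\ln\big(1+\Delta(z)/\beta(z)\big)
\end{equation}
takes one value on all $z$ with $\beta(z)+\Delta(z)>0$. These include all $z\ge1$, where the logarithm is $O(\eta')$. So for $z,z'\ge1$, we have $\Delta(z)-\Delta(z')=E(z)-E(z')+O(\eta')$. By \eqref{eq:E}, each step multiplies $E(z)-E(z')$ by $1-\alpha$ and adds $O(\alpha\eta')$. Both differences therefore stay $O(\eta')$.

(b) Write $d^k=v^k-b^k$. Equation \eqref{eq:E} gives
\begin{equation}\label{eq:m1}
e^{k+1}=e^k-\alpha d^k+O(\eta).
\end{equation}
We claim that
\begin{equation}\label{eq:m2}
v^k>0\quad\Longrightarrow\quad e^k=d^k-\ln(v^k/b^k)+O(\eta)\quad\text{and}\quad v^k\ge2-O(\eta).
\end{equation}
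This is clear if $k=0$ and $E^0=\Delta^0=0$. Otherwise, the equality follows by comparing \eqref{eq:kkt} at $z=0$ with its mean over $z\ge1$. For the inequality, suppose $0<v\le2$, and move the whole entry $v/\omega$ to the other letters in equal parts. The first-order change of the objective in \eqref{eq:Delta} vanishes, so the total change is $v^2/(2\omega)-v/\omega+O(\eta')$. It is nonnegative and $v/\omega\ge1/2$, which proves \eqref{eq:m2}.

Take a block of $T$ steps, with $T$ even, whose first value $b=b^k$ is at least $1$. Let $\av{\cdot}$ be the average over the block. We write $\approx$ and $\gtrsim$ for relations that hold up to $O(1/T+T\eta)$, uniformly in $b$. We choose $T$ large, and then $\eta_0$ much smaller than $T^{-2}$. On the block, $b^i=b(1+O(T\eta))$, and $e^i,d^i$ are bounded. Summing \eqref{eq:m1} and its square gives
\[
\av{d}\approx0,\qquad\av{ed}\approx\tfrac\alpha2\av{d^2}.
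\]
Let $\theta^i=v^i/b^i=1+d^i/b^i$. Then $\av{\theta}\approx1$ and $\av{\theta d}\approx\av{d^2}/b\ge0$. By \eqref{eq:m2},
\[
\av{\phi}\approx\av{e}\approx\av{\theta e}-\av{ed}/b
\approx\av{(1-\tfrac\alpha2)\theta d-\theta\ln\theta}
=\av{\theta^i(\chi(v^i)-\chi(b^i))}.
\]
Here $\chi$ is the convex function in \eqref{eq:key}, and terms with $v^i=0$ are zero.

If $b\ge2$, then $\chi'(b)\ge0$, and convexity gives $\av{\phi}\gtrsim\chi'(b)\av{\theta d}\gtrsim0$. If $b<2$, then \eqref{eq:m2} gives
\begin{equation}\label{eq:two}
\av{\phi}\gtrsim\chi(2)-\chi(b),
\end{equation}
because $\chi$ increases on $[2,\infty)$. For $\alpha<1$, take $b_-=2/(2-\alpha)$, $b_+=(b_-+2)/2$ and $\phi_0=\chi(2)-\chi(b_+)$. Since $\chi$ is strictly increasing on $[b_-,2]$, this proves the claim.

For $\alpha=1$, take $b_-=3/2$, $b_+=7/4$ and $\phi_0=3/4-\ln2>0$. The range $2-1/T\le b<2$ is covered by \eqref{eq:two}, so let $b_-\le b<2-1/T$. If $v^i>0$, then \eqref{eq:m1} and \eqref{eq:m2} give $e^{i+1}\le-\ln(2/b)+O(T\eta)$. On the other hand, $v^{i+1}>0$ would require $e^{i+1}\ge2-b-\ln(2/b)-O(T\eta)$. So no two consecutive $v^i$ are positive. By the Cauchy-Schwarz inequality, $\av{v^2}\ge2\av{v}^2$, and hence $\av{\theta v}\gtrsim2b$. Bounding $\chi$ by its tangent at $2b$ gives
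\[
\av{\phi}\gtrsim\chi(2b)-\chi(b)=b/2-\ln2\ge\phi_0.
\]

\section{Proof of Lemma \ref{lem:cone}}\label{app:cone}
Let $H=\nabla^2\Phi(u_*)$, $d=d(u)$ and $s=h/m(u)$. By homogeneity, $\nabla\Phi(u)=Hd+O(\|d\|^2)$. Since $Hu_*=0$, the formula for $m(u^+)$ follows. The map $Q^{-1}H$ is self-adjoint for the $Q$-inner product, and it is uniformly positive definite on the $Q$-orthogonal complement of $u_*$. Project the update onto this complement. When $C_1^2\zeta_0\le1$, we get
\[
(1-Cs\zeta_0)\,\|d(u^+)\|_Q\le(1-s/C)\,C_1\zeta_0+Cs\zeta_0,
\]
with $C\ge1$ independent of $C_1$. The claim holds with $C_1=3C^2$.

\section{Proof of Theorems \ref{thm:dsbs} and \ref{thm:regular}}\label{app:osc}
We let $\delta\to0$. All estimates are uniform in $k$, in the initial encoder, and in $c\ge c_0(\delta)$, where $c_0(\delta)$ grows sufficiently fast. Constants may depend on $\alpha$ and $\gamma$, and in Theorem \ref{thm:regular} on the unrefined source and its regular encoder. We take $\nu^0=\nabla G(q^0)$ until the last paragraph.

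\subsection{The Two Instances}
\emph{Theorem \ref{thm:dsbs}.} Let $*$ be the row with $a_*=(\delta,1-\delta)$ and $w_*=-1/2$. With $s=u_2/u_1$, the two components of $2\nabla\Psi(u)$ are
\begin{equation}\label{eq:dsbs}
\begin{aligned}
&(1-\gamma)\ln\tfrac{1+s}2-(1-\delta)\ln(1-\delta+\delta s)-\delta\ln(\delta+(1-\delta)s),\\
\gamma\ln s+{}&(1-\gamma)\ln\tfrac{1+s}2-\delta\ln(1-\delta+\delta s)-(1-\delta)\ln(\delta+(1-\delta)s).
\end{aligned}
\end{equation}
At $s=s_0\delta^{1/\gamma}$, with $s_0$ fixed, their difference is $\gamma\ln s_0+o(1)$. So they agree at some $s=t$ of order $\delta^{1/\gamma}$. Note that $t=o(\delta)$. By symmetry, $p_1^*=(1,t)/(1+t)$ and $p_2^*=(t,1)/(1+t)$ have the same gradient. Set
\[
r=2,\quad M=1,\quad L=1/t,\quad u_*=(2,0),\quad H_1=\tfrac\gamma2\operatorname{diag}(0,1),\quad H_2=\tfrac\gamma2\operatorname{diag}(1,0).
\]

\emph{Theorem \ref{thm:regular}.} Let $p^*$ be the regular encoder, and use the $(\delta,M)$-refinement. Set
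\[
M=\lceil\delta^{-3}\rceil,\quad L=1,\quad u_*=p_1^*/\ip{a_*}{p_1^*},\quad H_z=\nabla^2\Psi(p_z^*).
\]

In both cases, let $\lambda$ be the common value of $\nabla\Psi(p_z^*)$, and let $Q=S/M$. The following facts hold.
\begin{itemize}
\item The matrix $Q$ tends to a positive definite limit, and $|w_*|\ip{a_*}{u_*}=\delta$.
\item All entries of $p^*$ are at least $1/(CL)$. Within distance $O(\delta/L)$ of $p_z^*$, we have $\nabla^2\Psi=L(H_z+o(1))$. In Theorem \ref{thm:dsbs}, this holds because the rows contribute only $O(1/\delta)=o(L)$ to the Hessian.
\item The form $\sum_{z\ge1}\ip{H_z\xi_z}{\xi_z}$ is positive definite on $\{\sum_z\xi_z=0\}$. Also, $H_1u_*=0$ and $\ip{H_2u_*}{u_*}>0$.
\end{itemize}

\subsection{The Invariant Region}
We describe $\bar p$ by $u=\bar p_0$ and $\xi_z=L(\bar p_z+u/r-p_z^*)$ for $z\ge1$, so that $\sum_z\xi_z=0$. Write $\|\xi\|_Q^2=\sum_z\|\xi_z\|_Q^2$, and let $m=m(u)$ be as in \eqref{eq:md}. The scalars $b,v,e,\phi$ refer to row $*$. Define
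\[
\hat b=\frac{\omega c\ip{a_*}{u_*}}{|w_*|}\,m,\qquad
\ell=\frac1r\sum_{z\ge1}H_z\xi_z,\qquad\psi=-\frac{\ip{\ell}{u_*}}{\delta},\qquad
\xi^*=\vartheta\delta\,(u_*,-u_*,0,\dots,0).
\]
Choose the constant $\vartheta>0$ so that $|\psi|\le\phi_0/2$ whenever $\|\xi\|_Q\le2\|\xi^*\|_Q$. Choose $\underline b\in(0,1/3)$ so that the bound of Lemma \ref{lem:mean}(a) gives $\phi\le-\phi_0$ whenever $b\le3\underline b$. For a constant $\Gamma>1$ chosen below, define the convex cone
\[
\cK=\begin{cases}\{u>0:\ t/\Gamma\le u_2/m(u)\le\Gamma t\}&\text{in Theorem \ref{thm:dsbs}},\\
\{u>0:\ \|d(u)\|_Q\le\Gamma\delta\}&\text{in Theorem \ref{thm:regular}}.\end{cases}
\]
On $\cK$ we have $b=\hat b(1+o(1))$ and $\|u\|=O(m)$. Let $\cU$ be the set of encoders with $u$ in the interior of $\cK$, $\delta^2/(2L)<m<\delta^2/L$ and $\|\xi-\xi^*\|<\delta^2$. It is nonempty, open and independent of $c$.

For $p^0\in\cU$, we prove by induction that
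\begin{equation}\label{eq:inv}
u^k\in\cK,\qquad\|\xi^k\|_Q\le2\|\xi^*\|_Q,\qquad\hat b^k\ge\underline b,\qquad m^k\le2\delta^2/L.
\end{equation}
The induction also includes the second condition in \eqref{eq:slow}, with the following values of $\eta$. In Theorem \ref{thm:dsbs}, $\eta=C(t/\delta+\delta^2)$ for row $*$, and $\eta=C(t+\delta^2)$ for the other rows. In Theorem \ref{thm:regular}, $\eta=C\delta^3$ for all rows. In both, it includes the hypotheses of Lemma \ref{lem:mean} for row $*$, with $\eta'=\delta^3$. Assume all this up to step $k$.

\emph{Step 1: the rows.} In Theorem \ref{thm:dsbs}, we have $cm\ge1/(C\delta)$, so the rows other than $*$ have inputs at least $1/(C\delta)$. In Theorem \ref{thm:regular}, we have $cm\ge\delta/C$. There, the input of row $\circ$ is at least $\delta/C$, and those of the rows other than $\circ,*$ are at least $\delta M/C$. By Lemma \ref{lem:row}(a),(b) and $\sum_j|w_j|\le2$, the rows other than $*$ contribute $o(\delta)$ to each $g_z^k$. We treat row $*$ by Lemma \ref{lem:mean}(a). Up to a vector that does not depend on $z$,
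\[
g_z^k=H_z\xi_z+o(\delta)\quad(z\ge1),\qquad
g_0^k=\nabla\Psi(u)-\lambda+|w_*|\phi\,a_*+o(\delta).
\]
Here $|\phi|$ is bounded independently of $\Gamma$. In Theorem \ref{thm:regular}, $\nabla\Psi(u)-\lambda=O(\delta)$. In Theorem \ref{thm:dsbs}, \eqref{eq:dsbs} gives
\begin{equation}\label{eq:gdsbs}
\nabla\Psi(u)-\lambda=\Big(O(t),\ \frac\gamma2\ln\frac{u_2}{tu_1}+o(1)\Big).
\end{equation}
So \eqref{eq:step} bounds $\|p^{k+1}-\bar p^k\|$ by $O(1/c)$ in Theorem \ref{thm:dsbs}, and by $O(\delta/(cM))$ in Theorem \ref{thm:regular}. For large $c_0$, the entries of the letters $z\ge1$ therefore change by a relative amount $o(\delta^3)$.

\emph{Step 2: the letters $z\ge1$.} Put $\hat u=p_0^{k+1}$. Subtracting from \eqref{eq:p} its mean over $z\ge1$ gives
\begin{gather}
\xi_z^{k+1}=\xi_z^k-\frac{\alpha L}{cM}Q^{-1}\big(H_z\xi_z^k-\ell+o(\delta)\big),\label{eq:core}\\
\omega cS(\hat u-u)+\gamma\pi\ln(\hat u/u)+\nabla\Psi(u)-\lambda+|w_*|\phi\,a_*-\ell=o(\delta).\label{eq:spare}
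\end{gather}
Equation \eqref{eq:core} is a perturbed gradient step, of small size $s=\alpha L/(cM)$, for a positive definite form. Thus $\|\xi^{k+1}\|_Q\le(1-s/C)\|\xi^k\|_Q+s\,o(\delta)$, and the bound on $\xi$ persists.

\emph{Step 3: the direction of the spare letter.} In Theorem \ref{thm:regular}, Step 1 gives $\hat u/u=1+O(1/M)$, so \eqref{eq:slow} persists. Apply Lemma \ref{lem:cone} to \eqref{eq:spare}, with $\Phi=\Psi-\ip{\lambda}{\cdot}$, step size $\alpha/(\omega cM)=o(m)$ and $\zeta_0=C\delta$. This $C$ does not depend on $\Gamma$, so the choice $\Gamma=C_1C$ gives $u^{k+1}\in\cK$.

In Theorem \ref{thm:dsbs}, we have $2m(u)=u_1+(S_{12}/S_{11})u_2$. Write $\hat m=m(\hat u)$. Step 1 gives $\hat u_1/u_1=1+O(\delta)$, so the first component of \eqref{eq:spare} gives $c(\hat m-m)=O(\delta)$. By \eqref{eq:gdsbs}, the second component then gives
\[
\Big|\,\omega\frac{\det S}{S_{11}}\,c(\hat u_2-u_2)+\frac\gamma2\ln\frac{\hat u_2}{t\hat m}\,\Big|\le C,
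\]
where $C$ does not depend on $\Gamma$ once $\delta$ is small. Fix $\Gamma$ with $\frac\gamma2\ln\Gamma>C+1$. If $\hat u_2>\Gamma t\hat m$, then $c(\hat u_2-u_2)\ge\Gamma tc(\hat m-m)=o(1)$, which contradicts the last display. The case $\hat u_2<t\hat m/\Gamma$ is excluded in the same way. So $\hat u\in\cK$, and $u^{k+1}\in\cK$ by convexity.

Now $\hat m/m=1+O(\delta^2)$. On $\cK$, we have $u_1=2m(1+O(t))$ and $\ip{a_j}{u}=2m(a_j(1)+O(t))$. Hence \eqref{eq:slow} persists with the stated values of $\eta$, and $\ln(\hat u_1/u_1)=o(\delta)$.

In both theorems, the inner product of \eqref{eq:spare} with $u_*$ now gives
\begin{equation}\label{eq:mass}
\hat b^{k+1}=\hat b^k-h\big(\phi^k+\psi^k+o(1)\big),\qquad h=\frac{\alpha\ip{a_*}{u_*}^2}{\ip{Su_*}{u_*}}=o(1).
\end{equation}

\emph{Step 4: the mass of the spare letter.} Each step changes $\hat b$ by $o(1)$, and $\hat b$ increases whenever $\hat b\le2\underline b$. So $\hat b^{k+1}\ge\underline b$.

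Initially $\psi^0=2\psi_0+o(1)$, where $\psi_0=\vartheta\ip{H_2u_*}{u_*}/(2r)\in(0,\phi_0/4]$. Let $k_1=3\hat b^0/(\psi_0h)$, which is $O(cM\delta/L)$. By \eqref{eq:core}, $\xi$ moves by $O(\delta^2)$ in $k_1$ steps. Hence $\psi\ge\psi_0$ up to time $k_1$.

Apply Lemma \ref{lem:mean}(b) with $\sigma=\min\{\psi_0/4,(2-b_+)/2\}$, and cut the steps taken so far into blocks of length $T$. Within a block, $\hat b$ changes by $o(1)$. Let $b_1=(b_-+b_+)/2$. Before time $k_1$, a complete block that starts with $\hat b\ge b_1$ lowers $\hat b$ by at least $Th\psi_0/2$, by \eqref{eq:mass}. So these blocks cannot continue until time $k_1$, and one must start with $\hat b<b_1$.

From then on, every block starts with $\hat b\le b_1+o(1)$. Indeed, a block that starts below $b_1$ ends below $b_1+o(1)$. A block that starts between $b_1$ and $b_1+o(1)$ has $b\in[b_-,b_+]$ at its start, so it lowers $\hat b$ by at least $Th(\phi_0/2-\sigma-o(1))>0$. In particular $\hat b^{k+1}\le\hat b^0+1$, so $m^{k+1}\le2\delta^2/L$. This closes the induction.

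\subsection{Conclusion}
By Step 4, $\underline b/2\le b^k\le b_+$ for all large $k$. Since $v^k=0$ or $v^k\ge2-\sigma$, we get
\begin{equation}\label{eq:gap}
|v^k-b^k|\ge\min\{\underline b/2,\ (2-b_+)/2\}.
\end{equation}
By Step 3, $(A_*p^k)(0)=(A_*\bar p^k)(0)(1+o(1))$. So \eqref{eq:gap} gives the lower bound on the residual. The upper bound holds because all $\Delta_j^k$ are bounded and $p^k-\bar p^k=O(1/c)$.

Suppose that $p^k$ converges. Then $\bar p^k$ has the same limit, which is positive by \eqref{eq:inv}. By Lemma \ref{lem:row}, $E_j^k,\Delta_j^k\to0$ for $j\ne*$, so \eqref{eq:p} shows that $\phi^k$ converges. By \eqref{eq:E}, $e^{k+1}-e^k+\frac\alpha2(e^k-\phi^k)\to0$. Hence $e^k-\phi^k=2(v^k-b^k)\to0$, which contradicts \eqref{eq:gap}.

Finally, let $\nu^0=0$. Fix $\delta$, and restrict $p^0$ to a ball whose closure lies in $\cU$. Over any fixed number of steps, as $c\to\infty$, the $E_j^k$ stay bounded and $\bar p$ moves by $O(1/c)$, by Lemma \ref{lem:form}. The inputs are of order $c$. As in the proof of Lemma \ref{lem:row}(a),(b), this gives $\Delta_j^k=E_j^k+O(1/c)$ and $E_j^{k+1}=(1-\alpha)E_j^k+O(1/c)$ for $k\ge1$. So for some fixed $k_0\ge1$ and all large $c$, we have $\|E_j^{k_0}\|\le\delta^3$ and $\bar p^{k_0}\in\cU$. Lemmas \ref{lem:row} and \ref{lem:mean} allow such a start, and the proof applies from step $k_0$.

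\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}
Positivity of $W$ gives $s^*<1$. Let $\kappa=\gamma-s^*\to0$. By \eqref{eq:psi}, $\Psi=\Phi+\kappa J$, where $\Phi\ge0$ is the function $\Psi$ at trade-off $s^*$, and $J(u)=\ip{\pi}{u}D(\mu_u\|\pi)$. Choose $u_*$ proportional to $\mu_*/\pi$, with $\ip{a_*}{u_*}=1$. Then $\Phi(u_*)=0$, and $\Phi$ satisfies the hypotheses of Lemma \ref{lem:cone}. Put $J_*=J(u_*)=\ip{\nabla J(u_*)}{u_*}>0$. We use the refinement with
\[
\delta=\kappa^2,\qquad M=\lceil\varrho^{-4}\rceil,\qquad\text{where }\varrho=\kappa^3\exp(-2J_*/\kappa).
\]
Let $Q=S/M$, $u=\bar p_0$ and $m=m(u)$. Let $\cU$ be given by $\kappa^2/2<m<\kappa^2$ and $\|d(u)\|_Q<\kappa$. The symbols $C$, $O$ and $o$ are uniform in $k$, $c$, $\alpha\le\bar\alpha$ and $p^0\in\cU$. So is $K$, which may depend on $\kappa$ and may change from line to line.

\subsection{Penalties $c\ge\delta$}
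Let $\underline m=(\delta/c)\exp(-2J_*/\kappa)$ and $\overline m=(\delta/c)\exp(-J_*/(2\kappa))$. We show by induction that $\underline m\le m^k\le\kappa^2$, that $\|d(u^k)\|_Q\le\Gamma\kappa$ for a constant $\Gamma$, and that \eqref{eq:slow} holds with $\eta=C\varrho^3$.

Under these bounds, all entries of $\bar p^k$ are at least $\varrho/c$, so $\beta_j^k\ge\varrho/|w_j|$. By Lemma \ref{lem:row}(a),(b), the rows other than $*$ contribute $O(\varrho^2)$ to $g_z^k$. Row $*$ has $\beta^0\ge\kappa^2/4$ and $\beta^k(1)\ge1/2$. So Lemma \ref{lem:row}(c) gives
\[
\phi^k=-\ln^+\!\big(\delta/(cm^k)\big)+O(\ln(1/\kappa)),
\]
and in particular $\delta|\phi^k|\le3J_*\kappa$. Also $\nabla\Psi(\one-u)=O(\kappa^2)$, because $\nabla\Psi(\one)=0$. By \eqref{eq:step}, $\|p^{k+1}-\bar p^k\|\le C/(cM)$. Thus $\bar p^{k+1}$ is positive, and \eqref{eq:slow} persists. The difference of \eqref{eq:p} at $z=0$ and $z=1$ gives
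\[
u^{k+1}=u^k-\frac{\alpha}{2cM}Q^{-1}\big(\nabla\Phi(u^k)+\zeta\big),\qquad
\zeta=\kappa\nabla J(u_*)+\delta\phi^ka_*+o(\kappa).
\]
Lemma \ref{lem:cone} applies with $\zeta_0=C\kappa$, where $C\ge1$ does not depend on $\Gamma$. It preserves the bound on $d$ for $\Gamma=C_1C$, and gives
\begin{equation}\label{eq:drain}
m^{k+1}=m^k-\frac{\alpha}{2c\ip{Su_*}{u_*}}\Big[\kappa J_*-\kappa^2\ln^+\frac{\delta}{cm^k}+o(\kappa)\Big].
\end{equation}
The bracket is at least $\kappa J_*/3$ for $m^k\ge\overline m/2$, and it is negative for $m^k\le2\underline m$. Each step changes $m$ by a factor $1+o(1)$, so the induction closes. Moreover, $m^k$ enters $[\underline m,\overline m]$ within $Kc/\alpha$ steps and stays there.

From then on, $\underline m/2\le(A_*p^k)(0)\le\delta/(4c)$. By Lemma \ref{lem:row}(c), $q_*^k(0)$ is zero or at least $\delta/(2c)$. So the residual is at least $\underline m/2\ge1/(Kc)$. At all steps it is at most $K/c$, since the $\Delta_j^k$ are bounded and $\|p^k-\bar p^k\|\le K/c$.

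Since $\Psi\ge\kappa J\ge0$, we also have $m^k/K\le\cL(p^k)\le Km^k$. If $\cL(p^k)\le\tau$, then $\underline m\le m^k\le K\tau$, which forces $c\ge1/(K\tau)$. For small $\tau$, the mass has then fallen by at least $\kappa^2/4$. By \eqref{eq:drain}, this takes at least $c/K\ge1/(K\tau)$ steps. Conversely, let $\alpha=1$ and let $c$ be a large multiple of $1/\tau$. Then both accuracy requirements hold once $m^k\le\overline m$, that is, within $K/\tau$ steps.

\subsection{Penalties $c<\delta$}
Let $\sigma_j^k$ be entry $0$ minus entry $1$ of $\nu_j^k+cq_j^k$. It is initially bounded by $K$, and \eqref{eq:s} gives
\[
\sigma_j^{k+1}-\sigma_j^k=2\alpha c\big((A_jp^{k+1})(0)-q_j^k(0)\big)\in[-4,4].
\]
By \eqref{eq:q}, for $k\ge1$ the number $q_j^k(1)$ minimizes
\[
w_j\big(t\ln t+(1-t)\ln(1-t)\big)+\sigma_j^kt-ct(1-t),\qquad0\le t\le1.
\]
If $w_j<0$ and $\sigma_j^k>c$, the minimizer is $t=0$, so $\sigma_j$ does not increase. By symmetry, $|\sigma_j^k|\le K$ for all $j\ne\circ$. The $p$-update therefore gives, for every $x$,
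\begin{equation}\label{eq:logit}
\Big|\gamma\ln\frac{p^{k+1}(0|x)}{p^{k+1}(1|x)}+\sigma_\circ^k\Big|\le K.
\end{equation}
If $k\ge1$ and $\sigma_\circ^k>K$, then $p^{k+1}(0|x)<1/2<q_\circ^k(0)$ for all $x$, so $\sigma_\circ$ decreases. By symmetry, $\sigma_\circ^k$ is bounded too. Then \eqref{eq:logit} keeps all entries of $p^k$ above $1/K$.

For row $*$, the function of $t$ above is strictly concave, because $c<\delta$. So $q_*^k$ is a vertex of the simplex, and the residual is at least $1/K$ for every $k\ge1$. Thus $k_\tau=\infty$ for small $\tau$. This completes the proof of parts 1 and 2.

\subsection{The BA Iteration}
Let $u$ now be the vector $p_0$ of the BA iterate. Near the ray through $u_*$, a BA step is
\[
\ln u^+=\ln u-\nabla\Psi(u)/(\gamma\pi)+O(\|u\|).
\]
Write $\ln u=\ln u_*+t\one+f$ with $\ip{\mu_*}{f}=0$, and measure $f$ in $L^2(\mu_*)$. Let $Pf=E[E[f(X)|Y]\,|X]$ for $X\sim\mu_*$. Then $Pf$ has mean zero, and $\|Pf\|\le\rho^2(\mu_*)\|f\|$. By \eqref{eq:grad}, $\nabla\Phi(u)/\pi=s^*f-Pf+O(\|f\|^2)$. Hence
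\[
f^+=\frac{Pf}{s^*}+O(\kappa+\|f\|^2+\|u\|),\qquad
t^+=t-\frac{\kappa J_*}{\gamma\ip{\pi}{u_*}}+O(\kappa\|f\|+\|f\|^2+\|u\|).
\]
Initially $f=O(\kappa)$ and $u=O(\kappa^2)$. Since $\rho^2(\mu_*)<s^*$, these bounds persist by induction, and $t$ decreases by at least $\kappa/C$ per step. As $\cL=O(\|u\|)$, part 3 follows.

\section{Proof of Proposition \ref{prop}}\label{app:prop}
Let $f(\mu)=\gamma D(\mu\|\pi)-D(\mu W\|\pi W)$. By \eqref{eq:psi}, the optimal value of \eqref{eq:ib} over all finite alphabets is the lower convex envelope of $f$ at $\pi$, as in Witsenhausen and Wyner \cite{ww}. By Carath\'eodory's theorem on the supporting face, $N_x$ letters attain it.

For $N_x=2$, write $\mu=(1-t,t)$, and let $W_0,W_1$ be the rows of $W$. We use the curvature identity of Tang and Chen \cite[Section 4.3]{tang}, which in our notation reads
\[
t(1-t)f''(t)=\gamma-\rho^2(t),\qquad\rho^2(t)=1-\sum_y\frac{W_0(y)W_1(y)}{(1-t)W_0(y)+tW_1(y)}.
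\]
Under our assumptions, $\rho^2$ is strictly concave. Suppose that a line supports $f$ from below at two points. Since $f''$ has at most two zeros, $f$ is not affine on any interval, so $f''$ is negative somewhere. Its zeros are then simple, and $f$ crosses its tangent at each of them. The contact points are interior, because $f$ has infinite slopes at $0$ and $1$. Hence $f''>0$, that is $\rho^2<\gamma$, at both contact points.

If $\gamma<s^*$, the envelope at $\pi$ is negative, while $f(\pi)=0$. So its supporting line touches $f$ on both sides of $\pi$. The encoder with these two posteriors is optimal and regular, which proves part 1.

The ratio in \eqref{eq:sdpi} extends continuously to $\mu=\pi$, with value $\rho^2(\pi)$. If $s^*>\rho^2(\pi)$, it is maximized at some $\mu_*\ne\pi$. For $\gamma=s^*$, the zero line supports $f$ at $\pi$ and $\mu_*$, so $\mu_*$ is an extremal law. If instead $s^*=\rho^2(\pi)$, then for $\gamma=s^*$ we have $f\ge0$ and $f=f'=f''=0$ at $\pi$. This forces $f'''=0$ there, so $\pi$ is the unique critical point of $\rho^2$. This proves part 2.

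For part 3, take optimal $N_x$-letter encoders as $\gamma\to0$. Comparison with $Z=X$ shows that every limit point has $I(Y;Z)=I(X;Y)$. The rows $W_x$ are distinct, so $Z$ determines $X$ in the limit. After relabeling, the encoders therefore tend to the identity, and their vectors $p_z$ are linearly independent for small $\gamma$. They are positive, because $\Psi$ has slope $-\infty$ at a zero entry of a nonzero vector. Stationarity and \eqref{eq:grad} give $\gamma\ln p(z|x)\to-D(W_x\|W_z)<0$ for $z\ne x$. So for $\mu=\mu_{p_z}$,
\[
\rho^2(\mu)\le\sum_{x,y}\mu(x)\frac{(W_x(y)-(\mu W)(y))^2}{(\mu W)(y)}=O(1-\mu(z))=O\big(\exp(-1/(C\gamma))\big).
\]
This is less than $\gamma$ for small $\gamma$, so the encoder is regular.

\end{document}
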